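# An elementary proof of the relationships between the stochastic discount factor and the optimal omega ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a complete market with a strictly positive and non-constant stochastic discount factor, and an omega ratio whose threshold exceeds the capitalized budget. Balbás, Balbás and Balbás (2018) proved that the supremum of omega under price and return constraints is the essential supremum of the discount factor divided by its essential infimum. Under a strictly feasible risk constraint, they gave three sets of conditions that keep the supremum infinite, and for the standard deviation they determined when it exceeds one. Their proofs use infinite-dimensional duality. This paper proves all of these statements directly. The formula and the three unbounded cases follow from the defining bounds of the discount factor and a single estimate for a zero-cost exchange of two digital claims. The standard deviation case follows from the Cauchy–Schwarz inequality.

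**Key words** Omega Ratio, Gain-Loss Ratio, Stochastic Discount Factor, Risk Measure, Complete Market.

**A.M.S. Classification.** 91G10, 91G70.

**J.E.L. Classification** G11, G12.

## 1 Introduction

The omega ratio (Shadwick and Keating, 2002) compares the expected gain above a threshold with the expected loss below it. It is natural to ask how large a pricing model allows this ratio to be. For complete markets, Balbás *et al.* (2018) answered the question in terms of the bounds of the stochastic discount factor (SDF). Their main result consists of their Theorem 23, on price and return constraints, and their Theorem 29, which adds a risk constraint. They replace the ratio by a family of linear programs with infinitely many constraints, apply Lagrangian duality with measures on weak\*-compact sets, reduce the measures to their barycenters, and study a dual problem for each set of constraints.

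The problem with only a price constraint has a longer history. Bernardo and Ledoit (2000) related the best gain-loss ratio to the quotient of the extreme values of the SDF. Biagini and Pınar (2013, Theorems 2.6 and 3.3) used Fenchel duality to establish this relationship on general probability spaces, allowing incomplete markets and an endowment. Bernard *et al.* (2019) found omega to be unbounded in a continuous setting, as reported by Guan *et al.* (2024).

Several ingredients of our proof come from this literature. Digital claims on the events where the SDF is very small or very large appear in Example 2.9 of Biagini and Pınar (2013), whose Lemma 3.1 removes an endowment by scaling. Remark 24 of Balbás *et al.* (2018) builds a maximizing sequence of three-valued pay-offs under the price constraint. It mentions without details that a return constraint can be added, and it does not treat risk constraints. Armstrong and Brigo (2020, Theorem 1.5) respect a coherent risk limit by adding to a given position a trade with non-positive price and risk, although their objective is not omega.

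The simplification offered here is one inequality, (4) below, for a trade with two parameters: its size $\lambda$ and its odds $\gamma$. Letting $\lambda\to\infty$ gives the formula for the optimal omega. Letting $\gamma\to\infty$ with $\lambda$ fixed gives all three unboundedness results under risk constraints. The return constraint is met automatically in both limits. No linearization, multiplier, separation theorem or dual problem is needed. With only a price constraint, this shortens constructions that were already elementary. With risk constraints, it replaces duality, which is the only earlier method of proof known to us.[^1]

The paper is arranged as follows. Section 2 fixes the assumptions, and Section 3 proves two bounds for omega. Section 4 derives Theorems 3 and 5, which contain Theorems 23 and 29 of Balbás *et al.* (2018), respectively. Section 5 concludes.

[^1]: Balbás *et al.* (2021) is a later journal article on the same subject, whose abstract also describes a duality approach. We have not consulted its full text or that of Bernard *et al.* (2019). Theorem numbers refer to the 2018 working paper.

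## 2 Background and notation

Fix a probability space $(\Xi,\mathcal F,\mathbb P)$, an exponent $p\in[1,\infty)$ and its conjugate $q$. Inequalities between random variables hold almost surely. The market is complete, so every $y\in L^p$ is an available pay-off. Its price, capitalized to the final date, is $\mathbb E(zy)$. The SDF $z\in L^q$ satisfies $z>0$ and $\mathbb E(z)=1$, and it is not constant. Hence
$$0\le a:=\operatorname{ess\,inf} z<1<b:=\operatorname{ess\,sup} z\le\infty .$$
We set $b/a=\infty$ if $a=0$ or $b=\infty$.

Fix real numbers $c$ (the capitalized budget), $m$ (the required expected pay-off), $R$ (the risk limit) and $k$ (the threshold). **We assume throughout that $k>c$.** Given a risk functional $\rho$, the feasible sets are
$$
\begin{aligned}
Y_1&=\{y\in L^p;\ \mathbb E(zy)\le c\}, & Y_2&=\{y\in Y_1;\ \mathbb E(y)\ge m\},\\
Y_3&=\{y\in Y_1;\ \rho(y)\le R\}, & Y_4&=Y_2\cap Y_3 .
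\end{aligned}
$$
These are the sets $Y_{0,1},\dots,Y_{0,4}$ of Balbás *et al.* (2018), with $z=z_\Pi$, $c=C_0e^{rT}$, $m=E_0C_0$ and $R=\rho_0C_0$. The assumptions above are theirs.

Write $G(y)=\mathbb E((y-k)^+)$ and $L(y)=\mathbb E((k-y)^+)$. Since $G(y)-L(y)=\mathbb E(y)-k$, the omega ratio has the two familiar forms
$$\Omega_k(y):=\frac{G(y)}{L(y)}=1+\frac{\mathbb E(y)-k}{L(y)} \tag{1}$$
whenever $L(y)>0$. Lemma 1 will show that this is the case on $Y_1$. The quantities of interest are
$$V_i=\sup\{\Omega_k(y);\ y\in Y_i\},\qquad i=1,2,3,4.$$

The functional $\rho$ will be the absolute deviation $\sigma_1(y)=\mathbb E|y-\mathbb E(y)|$, the standard deviation $\sigma_2$, or an *expectation bounded* risk measure. The last term means that
$$\rho(y)=\max\{-\mathbb E(wy);\ w\in\Delta\}, \tag{2}$$
where $\Delta\subset L^q$ is convex and $\sigma(L^q,L^p)$-compact, $1\in\Delta$, and $\mathbb E(w)=1$ for every $w\in\Delta$. Such a measure is *coherent* if, in addition, every $w\in\Delta$ is non-negative (see Artzner *et al.*, 1999, and Rockafellar *et al.*, 2006). All of these functionals are subadditive and positively homogeneous.

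## 3 Bounding omega

The upper bound is the classical gain-loss estimate (Bernardo and Ledoit, 2000; Biagini and Pınar, 2013).

**Lemma 1** *If $y\in Y_1$, then $L(y)>0$ and $\Omega_k(y)<b/a$.*

**Proof.** Since $\mathbb E(z(y-k))\le c-k<0$,
$$0\le aG(y)\le \mathbb E\big(z(y-k)^+\big)<\mathbb E\big(z(k-y)^+\big).$$
Thus $L(y)>0$, and $\Omega_k(y)$ is finite. If $b/a<\infty$, bound the last term by $bL(y)$. □

For the lower bound, take two events $A$ and $B$ of positive probability, not necessarily disjoint, and define
$$u=\frac{\mathbf 1_A}{\mathbb P(A)},\qquad v=\frac{\mathbf 1_B}{\mathbb P(B)},\qquad \gamma=\frac{\mathbb E(zv)}{\mathbb E(zu)}=\frac{\mathbb E(z\mid B)}{\mathbb E(z\mid A)},\qquad h=\gamma u-v. \tag{3}$$
The trade $h$ sells a digital claim on $B$ and spends the proceeds on a digital claim on $A$.

**Lemma 2** *Let $y_0\in Y_1$ and $\lambda>0$. If $\lambda(\gamma-1)\ge\max\{k,m\}-\mathbb E(y_0)$, then $y_0+\lambda h\in Y_2$ and*
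$$\Omega_k(y_0+\lambda h)\ge\frac{\lambda\gamma}{\lambda+L(y_0)}. \tag{4}$$

**Proof.** Put $y=y_0+\lambda h$. The variable $h$ is bounded, $\mathbb E(zh)=0$ and $\mathbb E(h)=\gamma-1$. Hence $y\in Y_2$ and $\mathbb E(y)\ge k$. From $y\ge y_0-\lambda v$ we get $L(y)\le L(y_0)+\lambda$. Therefore (1) gives
$$\Omega_k(y)\ge 1+\frac{\mathbb E(y_0)-k+\lambda(\gamma-1)}{L(y_0)+\lambda}=\frac{G(y_0)+\lambda\gamma}{L(y_0)+\lambda},$$
and $G(y_0)\ge0$. □

## 4 Pricing models and optimal omega

### 4.1 Price and return constraints

Here the odds stay fixed and the size of the trade grows.

**Theorem 3** *Under the assumptions of Section 2, $V_1=V_2=b/a$.*

**Proof.** Lemma 1 gives $V_2\le V_1\le b/a$. Let $a<s<1<t<b$. The events $A=\{z<s\}$ and $B=\{z>t\}$ have positive probability, and for them $\gamma\ge t/s>1$. Lemma 2 therefore applies to $y_0=c$ for every large $\lambda$. Letting $\lambda\to\infty$ in (4) gives $V_2\ge\gamma\ge t/s$. Now let $s\downarrow a$ and $t\uparrow b$. □

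### 4.2 Risk constraints

Here the size of the trade stays fixed and the odds grow. One case of the theorem assumes that every element of $\Delta$ is bounded. The following standard Baire argument makes the bound uniform.

**Lemma 4** *If the set $\Delta$ in (2) is contained in $L^\infty$, there is a constant $M>0$ such that $|w|\le M$ for every $w\in\Delta$.*

**Proof.** A weak\*-compact set is closed and bounded in norm, so $\Delta$ is a complete metric space of finite diameter for the $L^q$ distance. It is the union of the closed sets $F_n=\{w\in\Delta;\ |w|\le n\}$. By Baire's theorem, some $F_n$ contains a ball of $\Delta$, say with center $w_0$ and radius $\varepsilon>0$. Choose $\theta\in(0,1)$ with $\theta\operatorname{diam}\Delta<\varepsilon$. For every $w\in\Delta$, the point $w'=(1-\theta)w_0+\theta w$ lies in this ball. Hence $\theta|w|\le|w'|+|w_0|\le2n$, and $M=2n/\theta$ works. □

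**Theorem 5** *Keep the assumptions of Section 2. Suppose first that $\rho(y_0)<R$ for some $y_0\in Y_1$. Then $V_3=V_4=\infty$ in each of the following cases.*

*a) $a=0$, and $\rho$ is coherent and expectation bounded.*

*b) $b=\infty$, $\rho$ is expectation bounded, and $\Delta\subset L^\infty$.*

*c) $b=\infty$ and $\rho=\sigma_1$.*

*Suppose instead that $p=2$, $\rho=\sigma_2$, $R>0$ and $Y_4\ne\emptyset$. Put $\mu=c+R\sigma_2(z)$.*

*d) If $k\ge\mu$, then $0\le V_4\le V_3\le1$.*

*e) If $k<\mu$, then $1<V_4\le V_3\le b/a$.*

**Proof.** In cases *a)*, *b)* and *c)* we choose, for each $n\ge1$, events in (3) for which
$$\gamma\ge n\qquad\text{and}\qquad\rho(h)\le M, \tag{5}$$
where $M>0$ does not depend on $n$.

In case *a)*, take $A=\{z<1/n\}$ and $B=\Xi$. Then $\gamma=1/\mathbb E(z\mid A)\ge n$ and $h\ge-1$. Every $w\in\Delta$ is non-negative with mean one, so $\rho(h)\le1$.

In cases *b)* and *c)*, take $A=\Xi$ and $B=\{z>n\}$. Then $\gamma=\mathbb E(z\mid B)\ge n$ and $h=\gamma-v$. In case *b)*, Lemma 4 gives
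$$\rho(h)=\max_{w\in\Delta}\mathbb E(wv)-\gamma\le M-\gamma\le M. \tag{6}$$
In case *c)*, $\rho(h)=\mathbb E|1-v|\le2$. Thus (5) holds in all three cases.

Now fix $\lambda=(R-\rho(y_0))/M>0$. For every $n$,
$$\rho(y_0+\lambda h)\le\rho(y_0)+\lambda M=R .$$
For large $n$ Lemma 2 applies, so $y_0+\lambda h\in Y_4$ and
$$V_3\ge V_4\ge\frac{\lambda n}{\lambda+L(y_0)}\longrightarrow\infty .$$

For *d)* and *e)*, the Cauchy–Schwarz inequality shows that every $y\in Y_3$ satisfies
$$\mathbb E(y)=\mathbb E(zy)-\operatorname{Cov}(z,y)\le c+R\sigma_2(z)=\mu .$$
(This is the bound of Hansen and Jagannathan, 1991.) The pay-off $y^*=\mu-R(z-1)/\sigma_2(z)$ has $\mathbb E(zy^*)=c$, $\sigma_2(y^*)=R$ and $\mathbb E(y^*)=\mu$. Since $Y_4\neq\emptyset$ forces $m\le\mu$, we have $y^*\in Y_4$. So the largest mean is $\mu$ on both $Y_3$ and $Y_4$.

By (1), $\Omega_k(y)>1$ if and only if $\mathbb E(y)>k$. Hence $V_3\le1$ if $k\ge\mu$, and $V_4>1$ if $k<\mu$. The other inequalities follow from $\Omega_k\ge0$, $\emptyset\ne Y_4\subset Y_3$ and Lemma 1. □

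**Remark 6** Theorem 29 of Balbás *et al.* (2018) is stated under the Slater condition: some $y_0\in L^p$ satisfies $\mathbb E(zy_0)<c$, $\mathbb E(y_0)>m$ and $\rho(y_0)<R$. This implies the feasibility hypotheses of both halves of Theorem 5, so all five of their statements are recovered.

In two cases the Slater condition can be dropped. In case *b)*, (6) gives $\rho(c+h)\le M-c-n$, so $y_0=c+h$ is admissible for large $n$, whatever $R$ is. In case *c)* one may take $y_0=c$ whenever $R>0$. □

**Remark 7** Lemma 4 is used only in case *b)*, and only when no uniform bound is given in advance. For the conditional value at risk with confidence level $1-\alpha$, the set $\Delta$ consists of the densities bounded by $1/\alpha$, so one simply takes $M=1/\alpha$. Note also that the inequality in Lemma 1 is strict, so the suprema in Theorem 3 are never attained. □

## 5 Conclusion

In a complete market with a positive, non-constant SDF and a threshold above the capitalized budget, one trade accounts for the formula $b/a$ and for the three unbounded cases. The investor sells a claim on expensive states and buys a claim on cheap ones. Without a risk limit the trade can be scaled up, and omega is asymptotically at least its odds. Under the hypotheses of Theorem 5*a)*–*c)*, the odds can be made arbitrarily large while the risk stays bounded above, so a trade of fixed size is enough. Under a standard deviation limit, whether omega can exceed one depends only on the largest feasible mean.
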